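\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\interp}[1]{\llbracket #1 \rrbracket}
\newcommand{\st}[2]{\langle #1 ;\, #2 \rangle}
\newcommand{\ini}[1]{\langle #1 \rangle}
\newcommand{\dU}{\Downarrow_{\mathrm U}}
\newcommand{\dS}{\Downarrow_{\mathrm S}}
\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\Ty}{\mathrm{Ty}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Char}{\mathrm{Char}}
\newcommand{\cC}{\mathrm{C}}
\newcommand{\cE}{\mathrm{E}}

\begin{document}
\title{A Critical Pair Approach to Structural Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fu and Komendantskaya proved that structural resolution and SLD-resolution are operationally equivalent for productive, non-overlapping logic programs. We give a necessary and sufficient condition that admits overlaps and assumes neither productivity nor confluence. Provided no infinite chain of calls starts at an overlap, the two methods are equivalent exactly when finitely many critical pairs are closed. The condition is decidable when the chains from each overlap have bounded length, in particular for all productive programs without existential variables. Under the same assumptions, a weaker condition characterises completeness that survives the addition of independent facts. For arbitrary productive programs, we show that equivalence is $\Pi^0_2$-complete.
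\end{abstract}

\section{Introduction}

Logic programming (LP) answers a query by resolving it against a finite set of Horn formulas. SLD-resolution may at any moment unify an atom of the goal with the head of any clause. Structural resolution~\cite{JKK15} is more restrictive: it rewrites the goal by term-matching for as long as it can, and only then applies one unifier. Following Fu and Komendantskaya~\cite{FK15}, we call the two reduction systems \emph{LP-Unif} and \emph{LP-Struct}. The normal forms of term-matching serve as finite observations of a possibly infinite computation, which makes LP-Struct useful for coinductive programs. The price is that a clause which matches can hide a clause which only unifies.

\begin{example}\label{ex:eq}
The program below describes two type classes and a superclass relation between them. Universal quantifiers are left implicit.
{\footnotesize
\[
\begin{array}{ll}
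\kappa_1 : \Ord(x) \Rightarrow \Eq(x) & \\
\kappa_2 : \Eq(x) \Rightarrow \Eq(\List(x)) \qquad & \kappa_3 : \Ord(x) \Rightarrow \Ord(\List(x))\\
\kappa_4 : \ \Rightarrow \Eq(\Char) & \kappa_5 : \ \Rightarrow \Ord(\Char)
\end{array}
\]}%
LP-Unif answers the query $\Eq(y)$ with $[\Char/y]$ by using $\kappa_4$. LP-Struct must begin with $\kappa_1$, so it never reaches $\kappa_4$. It still finds the answer, by term-matching steps $\to$ and a substitutional step $\hookrightarrow$:
{\footnotesize
\[
\{\Eq(y)\} \to_{\kappa_1} \{\Ord(y)\} \hookrightarrow_{\kappa_5} \{\Ord(\Char)\} \to_{\kappa_5} \emptyset .
\]}%
If $\kappa_5$ is deleted, LP-Unif keeps this answer and LP-Struct loses it.
\end{example}

For which programs do the two systems agree? The equivalence theorem of~\cite{FK15} says that they do if the program is \emph{non-overlapping} (the heads of distinct clauses have no common instance) and \emph{productive} (term-matching always terminates). The same paper shows that productivity can be dropped if only terminating reductions are compared. Its journal version~\cite{FK17} keeps the non-overlapping condition. Other work obtains completeness by changing the strategy: Komendantskaya, Johann and Schmidt~\cite{KJS15} replace goals by rewriting trees, and Li~\cite{Li17} allows substitutional steps before term-matching has finished. One can also change the program, by the realizability transformation of~\cite{FK15}. None of these results separates the two programs of Example~\ref{ex:eq}.

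In this paper we leave both the strategy and the program unchanged. An \emph{overlap} is a common instance of two heads that are not variants of each other. Our standing assumption is that overlaps are \emph{founded}: no infinite chain of calls starts at one. For decidability we assume that they are \emph{bounded}: the chains from each overlap have bounded length. Both assumptions hold for every non-overlapping program, and for every productive program without existential variables.

In Section~\ref{sec:prelim} we describe reductions by the types of their proof terms, and in Section~\ref{sec:cp} we define the \emph{critical pairs} of a program. Section~\ref{sec:main} contains three results.
\begin{itemize}
\item For programs with founded overlaps, LP-Struct and LP-Unif reach the same normal goals with the same partial answers if and only if all critical pairs are closed. This is decidable for bounded overlaps (Theorem~\ref{thm:main}). The theorem of~\cite{FK15} is a case in which there are no critical pairs.
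\item For the same programs, a weaker condition on critical pairs holds if and only if LP-Struct stays complete whenever we add ground facts that unify with no head. This too is decidable for bounded overlaps (Theorem~\ref{thm:open}).
\item Productivity cannot replace our assumptions: for productive programs, equivalence is $\Pi^0_2$-complete. For founded overlaps it is $\Sigma^0_1$-complete. Completeness without added facts is undecidable even for productive programs without existential variables (Theorem~\ref{thm:limits}).
\end{itemize}

The method descends from Newman's lemma~\cite{New42} and the critical pairs of Knuth and Bendix~\cite{KB70}. Abdennadher and Fr\"uhwirth~\cite{AF99} decide operational equivalence of terminating, confluent CHR programs on finitely many test states, and narrowing with eager normalisation is known to be complete for terminating, confluent rewrite systems (see~\cite{Han94}). In our setting overlapping clauses are alternatives, and a goal may have many normal forms. We therefore cannot use confluence, and rearrange proof terms instead. Theorem~\ref{thm:open} is modelled on Sagiv's uniform containment of Datalog programs~\cite{Sag88}, and uses his device of freezing variables.

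We conclude in Section~\ref{sec:concl}. The proofs of Theorems~\ref{thm:open} and~\ref{thm:limits} are in the appendices.

\section{Reductions and Their Proof Terms}\label{sec:prelim}

We first recall the reductions of~\cite{FK15}. Terms and atoms are finite and first order, over a countable signature with infinitely many constants. A program $\Phi$ is a finite set of labelled clauses $\kappa : B_1,\ldots,B_m \Rightarrow H_\kappa$. A variable of a clause is \emph{existential} if it does not occur in the head $H_\kappa$. We write $\ul{x}$ for a tuple of distinct variables and $\ul{B}$ for a sequence of atoms.

A clause $\kappa$ \emph{matches} an atom $A$ if $A$ is an instance of $H_\kappa$. An atom is \emph{normal} if no clause matches it, and a multiset of atoms is normal if all its members are. An atom that has a normal instance is itself normal.

To keep track of answers we carry the instantiated query along with the goal, as in the resultants of~\cite{LS91}.

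\begin{definition}[States]
A state $R = \st{Q}{G}$ consists of a tuple of atoms $Q$ and a finite multiset of atoms $G$. States are identified up to renaming of variables. The state is normal if $G$ is. We put $\Inst(R) = \{(\rho Q, \rho G) \mid \rho \text{ a substitution}\}$. The initial state of a query $\ul{A}$ is $\ini{\ul{A}} = \st{\ul{A}}{\{\ul{A}\}}$.
\end{definition}

States that are instances of each other are variants, so $\Inst(R)$ determines $R$.

\begin{definition}[Reductions]
Let $R = \st{Q}{G \uplus \{A\}}$ and let $\kappa : \ul{B} \Rightarrow H$ be a freshly renamed clause. The steps at $A$ are
\[
\begin{array}{lll}
\text{unification:} & R \leadsto_\kappa \st{\gamma Q}{\gamma G \uplus \{\gamma \ul{B}\}} & \text{ if $\gamma$ is an mgu of $A$ and $H$,}\\
\text{substitutional:} & R \hookrightarrow_\kappa \st{\gamma Q}{\gamma G \uplus \{\gamma A\}} & \text{ if $\gamma$ is an mgu of $A$ and $H$,}\\
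\text{term-matching: } & R \to_\kappa \st{Q}{G \uplus \{\sigma \ul{B}\}} & \text{ if $\sigma H \equiv A$, $\mathrm{dom}(\sigma) \subseteq \mathrm{FV}(H)$.}
\end{array}
\]
We write $R \to^\mu R'$ if $R \to^* R'$ and $R'$ is normal.
\end{definition}

If $\kappa$ matches $A$, then $\leadsto_\kappa$ and $\to_\kappa$ at $A$ coincide. Every step $\leadsto_\kappa$ can be split as $\hookrightarrow_\kappa \cdot \to_\kappa$. Each state has finitely many successors.

\begin{definition}[Equivalence]\label{def:equiv}
For LP-Unif, write $R \dU R'$ if $R \leadsto^* R'$ and $R'$ is normal. For LP-Struct, write $R \dS R'$ if $R \to^\mu \cdot\, (\hookrightarrow \cdot \to^\mu)^*\, R'$. The two systems are equivalent for $\Phi$ if the relations $\dU$ and $\dS$ are equal.
\end{definition}

Both relations are transitive. We call an LP-Unif reduction \emph{eager} if each of its steps is a term-matching step or starts in a normal state. Splitting the steps of the second kind shows that an eager reduction from $R$ to a normal $R'$ gives $R \dS R'$.

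For a productive program, equivalence implies both clauses of the theorem of~\cite{FK15}. First, if $R \leadsto R_1$, then $R \dS R'$ for some normal form $R'$ of $R_1$, and indeed for every one. Second, $R \dS R'$ implies $R \leadsto^* R'$. Equivalence also applies to diverging computations. If one system passes through normal states $R_1, R_2, \ldots$, then the other passes through the same states, and so gives the same sequence of partial answers.

We next use the reading of Horn formulas as types~\cite{FK15}. Only first order proof terms are needed, and we write holes in place of their variables.

\begin{definition}[Proof Terms and Proof Trees]
Proof terms are given by $p ::= \Box \mid \kappa\ p_1 \ldots p_m$, where $m$ is the length of the body of $\kappa$. A proof tree is a finite ordered tree of atoms in which each node is either a leaf marked as an \emph{assumption}, or is labelled by a clause $\kappa$. In the second case the node $A$ and its children $\ul{B}$ must form an instance $\ul{B} \Rightarrow A$ of $\kappa$. Erasing the atoms, and writing $\Box$ for assumptions, gives the proof term of the tree. We write $p : L \Rightarrow B$ if some tree has proof term $p$, root $B$ and multiset of assumptions $L$. An atom is \emph{provable} if it is the root of a tree without assumptions.
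\end{definition}

Proof trees are closed under substitution.

\begin{lemma}\label{lem:sound}
Suppose steps of any of the three kinds lead from $\ini{A_1,\ldots,A_n}$ to $\st{B_1,\ldots,B_n}{G}$. Then there are proof trees with roots $B_1,\ldots,B_n$ whose assumptions together form $G$. They have one clause node for each step $\leadsto$ or $\to$, and the first such step labels a root.
\end{lemma}
\begin{proof}
By induction on the number of steps. Apply the unifier of the last step, if any, to the trees. Unless the step is substitutional, expand the selected assumption by the clause used. \qed
\end{proof}

\begin{definition}[Plans]
Let $R = \st{Q}{\{A_1,\ldots,A_n\}}$. A plan for $R$ is a tuple $\pi = (p_1,\ldots,p_n)$ of proof terms. A \emph{typing} of $(R,\pi)$ consists of a substitution $\rho$ and proof trees $D_1,\ldots,D_n$, where $D_i$ has proof term $p_i$ and root $\rho A_i$. Its \emph{type} is $(\rho Q, L)$, where $L$ is the multiset of all their assumptions. The set of these types is $\Ty(R,\pi)$. For an atom $H$ we put
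\[
\interp{p}_H = \Ty(\ini{H},p) = \{(B,L) \mid p : L \Rightarrow B \text{ and $B$ is an instance of $H$}\}.
\]
\end{definition}

The next lemma says that LP-Unif computes principal types. It is a form of the classical lifting and switching lemmas~\cite{Llo87}.

\begin{lemma}\label{lem:plan}
Let $R$ and $\pi$ be as above.
\begin{enumerate}
\item Let $p_i = \kappa\ q_1 \ldots q_m$. If $\Ty(R,\pi) \neq \emptyset$, there is a step $R \leadsto_\kappa R_1$ at $A_i$. Whenever this step exists, $\Ty(R,\pi) = \Ty(R_1,\pi_1)$, where $\pi_1$ has $q_1,\ldots,q_m$ in place of $p_i$. Removing the root of $D_i$ turns a typing of $(R,\pi)$ into a typing of $(R_1,\pi_1)$ with the same type.
\item If $R \hookrightarrow_\kappa R_1$ at $A_i$, then $\Ty(R_1,\pi)$ consists of the types of those typings of $(R,\pi)$ in which the root of $D_i$ is an instance of $H_\kappa$.
\item $R \leadsto^* R'$ iff $\Ty(R,\pi) = \Inst(R')$ for some plan $\pi$. Every non-empty $\Ty(R,\pi)$ has this form.
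\end{enumerate}
\end{lemma}
\begin{proof}
Take a fresh copy of $\kappa$. Suppose that in a typing the root $\rho A_i$ is an instance of $H_\kappa$. Define $\rho$ on the variables of the copy so that it gives this instance; in part~1, let it give the whole clause instance at the root of $D_i$. Then $\rho$ unifies $A_i$ and $H_\kappa$. So an mgu $\gamma$ exists and $\rho = \rho'\gamma$ for some $\rho'$. This $\rho'$ gives a typing for $R_1$ with the same type. Its trees are unchanged in part~2, and in part~1 the tree $D_i$ is replaced by its immediate subtrees.

Conversely, a typing for $R_1$ with substitution $\rho'$ gives a typing for $R$ with substitution $\rho'\gamma$ and the same type, and $\rho'\gamma A_i$ is an instance of $H_\kappa$. In part~1 we join the trees of the body atoms under a node labelled $\kappa$. This proves parts~1 and~2.

A plan for $R'$ consisting of holes has exactly the types $\Inst(R')$. Given $R \leadsto^* R'$, we build $\pi$ from this plan by applying part~1 backwards along the reduction. Given a non-empty $\Ty(R,\pi)$, we apply part~1 until only holes remain. We reach a state $R''$ with $R \leadsto^* R''$ and $\Inst(R'') = \Ty(R,\pi)$, and this equation determines $R''$. \qed
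\end{proof}

\section{Overlaps and Critical Pairs}\label{sec:cp}

We need termination only below atoms at which different heads compete.

\begin{definition}[Founded and Bounded Overlaps]
An atom $A$ \emph{calls} $B$, written $A \succ B$, if some instance of a clause has head $A$ and has $B$ in its body. The atom $A$ is \emph{founded} if there is no infinite chain $A \succ A_1 \succ A_2 \succ \cdots$. It is \emph{bounded} if the chains from $A$ have bounded length. An \emph{overlap} is a common instance of two heads that are not variants. A program has founded (bounded) overlaps if each of its overlaps is founded (bounded).
\end{definition}

The bound may depend on the overlap, and our algorithms do not need to know it.

\begin{proposition}\label{prop:classes}
A program has bounded overlaps in each of these cases.
\begin{enumerate}
\item It is non-overlapping.
\item It is productive, that is, $\to$ terminates, and it has no existential variables.
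\item It is recurrent~\cite{Bez93}: some map from ground atoms to $\mathbb{N}$ strictly decreases from the head to each body atom of every ground instance of a clause.
\end{enumerate}
In the last two cases every atom is bounded.
\end{proposition}
\begin{proof}
In case~1 there are no overlaps. In case~2 the relation $\succ$ is finitely branching, and every chain can be followed by term-matching steps, so K\"onig's lemma applies. In case~3, replace all variables in a chain from $A$ by one fixed constant. The result is a ground chain from an atom that depends only on $A$. \qed
\end{proof}

There are two ways for the systems to differ. LP-Unif may use a clause that LP-Struct never reaches. LP-Struct may instantiate an atom with one clause and then rewrite it with another. Each gives a kind of critical pair.

\begin{definition}[Critical Pairs]\label{def:cp}
Let $H$ be a head of $\Phi$, with predicate $P$.
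\begin{itemize}
\item If $\ini{H} \leadsto_\kappa \cdot \to^\mu R$ and $\kappa$ does not match $H$, then $(H,R)$ is a \emph{U-pair}. It is \emph{closed} if $\ini{H} \dS R$.
\item If $P(\ul{x})$ is normal, $\ini{H} \to_\kappa \cdot \to^\mu R$, and $H_\kappa$ is not a variant of $H$, then $(P(\ul{x}),R)$ is an \emph{S-pair}. It is \emph{closed} if $\ini{P(\ul{x})} \dU R$.
\end{itemize}
The critical pairs of $\Phi$ are its U-pairs and S-pairs.
\end{definition}

\begin{example}\label{ex:pairs}
The program of Example~\ref{ex:eq} has two critical pairs, both U-pairs:
{\footnotesize
\[
(\Eq(x),\ \st{\Eq(\Char)}{\emptyset}) \qquad (\Eq(x),\ \st{\Eq(\List(y))}{\{\Ord(y)\}}).
\]}%
We have already closed the first. The second is closed by $\to_{\kappa_1} \cdot \hookrightarrow_{\kappa_3} \cdot \to_{\kappa_3}$.
\end{example}

\begin{example}
S-pairs cannot be omitted. Consider the program
{\footnotesize
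\[
\begin{array}{ll}
\kappa_1 : W(y) \Rightarrow P(f(y)) \qquad & \kappa_2 : \ \Rightarrow P(f(\cC))\\
\kappa_3 : T(y) \Rightarrow P(f(y)) & \kappa_4 : \ \Rightarrow T(\cC)
\end{array}
\]}%
Its only U-pair is closed by $\kappa_3$ and $\kappa_4$. From the query $P(x)$, LP-Struct reaches $\st{P(f(\cC))}{\{W(\cC)\}}$ by $\hookrightarrow_{\kappa_2} \cdot \to_{\kappa_1}$. LP-Unif does not reach this state.
\end{example}

The next two lemmas make critical pairs effective.

\begin{lemma}\label{lem:finite}
In every critical pair $(X,\st{B}{N})$, the atom $B$ is an overlap. A program with founded overlaps has finitely many critical pairs, and they can be computed.
\end{lemma}
\begin{proof}
The atom $B$ is fixed after the first step in Definition~\ref{def:cp}. It is a common instance of $H$ and $H_\kappa$, which are not variants. After that step the goal consists of atoms called by $B$, so they are founded if $B$ is. Each further step replaces a founded atom by finitely many atoms that it calls. By the multiset ordering~\cite{DM79} these reductions terminate. They branch finitely, so we can list them all. \qed
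\end{proof}

\begin{lemma}\label{lem:search}
Let $\ul{A}$ be a query and $\ul{B}$ a tuple of bounded atoms. Only finitely many reductions of LP-Unif or LP-Struct lead from $\ini{\ul{A}}$ to a state $\st{Q}{G}$ such that $\ul{B}$ is an instance of $Q$. They can be computed.
\end{lemma}
\begin{proof}
The condition on $Q$ is inherited by the earlier states of a reduction. So we can explore all reductions and abandon each one when the condition fails. While it holds, Lemma~\ref{lem:sound} and a substitution give proof trees with roots $\ul{B}$ and one clause node for each step $\leadsto$ or $\to$. Such trees have bounded height and branching, hence bounded size. LP-Struct never takes two consecutive substitutional steps, since the result of one is not normal. Thus the search has bounded depth, and it branches finitely. \qed
\end{proof}

\section{Comparing LP-Struct with LP-Unif}\label{sec:main}

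\subsection{Rearranging Proof Terms}

Throughout this subsection, $\Phi$ has founded overlaps and all its critical pairs are closed. Then the following hold for every head $H$, with predicate $P$.
\begin{description}
\item[(U)] If $\ini{H} \leadsto \cdot \to^\mu R$, then $\ini{H} \dS R$.
\item[(S)] If $P(\ul{x})$ is normal and $\ini{H} \to^\mu R$, then $\ini{P(\ul{x})} \leadsto^* R$.
\end{description}
To see this we check the cases that are not critical pairs. In (U), the first step is then a term-matching step. In (S), there is a first step because $H$ is not normal. If it uses a clause whose head is a variant of $H$, the unification step from $\ini{P(\ul{x})}$ with that clause has the same result.

LP-Struct cannot follow a plan that starts with a hidden clause. We want to replace such a plan by one that starts with a matching clause and has exactly the same types.

\begin{definition}[Flexibility and Safety]
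An atom $B$ is \emph{flexible} if the following holds. Whenever $B$ is an instance of a head $H$, and $p : L \Rightarrow B$ with $L$ normal, there is a proof term $q = \kappa\ q_1 \ldots q_m$ such that $\kappa$ matches $H$ and $\interp{q}_H = \interp{p}_H$.

The atom $B$ is \emph{safe} if every $B'$ with $B \succ^* B'$ is flexible. A state $\st{Q}{G}$ is \emph{safe for} a tuple $Q'$ if, for every $\rho$ with $\rho Q \equiv Q'$, all atoms of $\rho G$ are safe.
\end{definition}

\begin{lemma}\label{lem:safe}
\begin{enumerate}
\item An atom that is not an overlap is flexible.
\item Steps of all three kinds preserve safety for $Q'$.
\item If all atoms called by $B$ are safe and $\ini{H} \leadsto R$, then $R$ is safe for $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. An instance $B$ of $H$ is not normal, so $p$ starts with a clause $\kappa$. If $B$ is not an overlap, $H_\kappa$ is a variant of $H$. Take $q = p$.

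2. For a substitutional step with unifier $\gamma$, if $\rho\gamma Q \equiv Q'$ then apply the assumption to $\rho\gamma$. For a term-matching step at $A$, the new atoms under $\rho$ are called by the safe atom $\rho A$. A unification step is a composite of these two.

3. Let $R = \st{\gamma H}{G}$. If $\rho\gamma H \equiv B$, then $B$ calls every atom of $\rho G$. \qed
\end{proof}

A replacement may enlarge a proof tree, so we cannot argue by induction on size alone. For proof trees $D$ and $D'$, put $D \sqsupset D'$ if
\begin{itemize}
\item the root of $D$ is founded and calls the root of $D'$, or
\item the root of $D$ is not founded, and $D'$ has a founded root or fewer nodes than $D$.
\end{itemize}
This relation is well-founded. Along a descending chain the size falls until a root is founded, and from then on the roots descend in $\succ$. Every tree is above its immediate subtrees. A tree with a founded root is also above the immediate subtrees of \emph{every} tree with that root. We compare typings by the multiset extension of $\sqsupset$, in which a tree may be replaced by finitely many smaller trees. This extension is well-founded~\cite{DM79}.

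\begin{lemma}\label{lem:key}
Let $(Q',L) \in \Inst(R')$ with $L$ normal, and let $R$ be safe for $Q'$. The following are equivalent:
(a) $R \leadsto^* R'$; (b) there is an eager reduction from $R$ to $R'$; (c) $R \dS R'$.
\end{lemma}
\begin{proof}
The state $R'$ is normal because $L$ is, so (b) implies (c).

\smallskip\noindent\textit{From (a) to (b).}
By Lemma~\ref{lem:plan}(3) there is a plan $\pi$ with $\Ty(R,\pi) = \Inst(R')$. Choose a typing of type $(Q',L)$. Its roots are safe and its assumptions are normal. We prove (b) for all $R$ and $\pi$ with $\Ty(R,\pi) = \Inst(R')$ that have a typing with these two properties, by induction on the typing. Removing a root preserves both properties.

\begin{itemize}
\item \textit{$R$ is normal.} If $\pi$ consists of holes, then $R = R'$. Otherwise remove any root labelled by a clause, using Lemma~\ref{lem:plan}(1). This gives a step from a normal state, the same set of types, and a smaller typing. Apply the induction hypothesis (IH).

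\item \textit{Some atom $A_i$ of the goal is an instance of a head $H$.} The root $B$ of $D_i$ is then not normal, so it is labelled by a clause $\kappa$. If $\kappa$ matches $A_i$, removing this root is a term-matching step, and the IH applies.

Otherwise $H_\kappa$ is not a variant of $H$. So $B$ is an overlap, and is founded. As $B$ is flexible, there is a $q$ with $\interp{q}_H = \interp{p_i}_H$ whose first clause matches $H$, and hence $A_i$. Replace $p_i$ by $q$. This leaves $\Ty(R,\pi)$ unchanged, since every instance of $A_i$ is an instance of $H$. Replace $D_i$ by a tree with proof term $q$ and the same root and assumptions. Removing its root is now a term-matching step. The resulting typing is smaller than the original one because $B$ is founded. Apply the IH.
\end{itemize}

\noindent\textit{From (c) to (a).}
We use induction on the number of steps in $R \dS R'$. The case of no steps is trivial. Otherwise let the first step lead to $R_1$. Then $R_1 \dS R'$, and $R_1$ is safe for $Q'$ by Lemma~\ref{lem:safe}(2). So $R_1 \leadsto^* R'$ by the IH. If the first step is a term-matching step, we are done.

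Suppose it is $R \hookrightarrow_\kappa R_1$ at $A_i$. Let $H = H_\kappa$, with predicate $P$. The state $R$ is normal, so $P(\ul{x})$ is normal. Choose $\pi$ with $\Ty(R_1,\pi) = \Inst(R')$, and a typing of type $(Q',L)$. Its $i$-th tree has a safe root $B$, which is an instance of $H$, and normal assumptions $L_i$.

By Lemma~\ref{lem:plan}(3) there is a state $T$ with $\ini{H} \leadsto^* T$ and $\Inst(T) = \interp{p_i}_H$. We have $(B,L_i) \in \Inst(T)$, and $\ini{H}$ is safe for $B$. The implication from (a) to (b) gives an eager reduction from $\ini{H}$ to $T$. Cutting it at its first normal state gives $\ini{H} \to^\mu T_0 \leadsto^* T$. By (S), we obtain $\ini{P(\ul{x})} \leadsto^* T_0 \leadsto^* T$. So there is a proof term $q$ with
\[
\interp{q}_{P(\ul{x})} = \Inst(T) = \interp{p_i}_H .
\]
Thus, for all $\rho$ and $L'$, we have $q : L' \Rightarrow \rho A_i$ iff $p_i : L' \Rightarrow \rho A_i$ and $\rho A_i$ is an instance of $H$. Let $\pi'$ be $\pi$ with $q$ in place of $p_i$. By Lemma~\ref{lem:plan}(2), $\Ty(R,\pi') = \Ty(R_1,\pi) = \Inst(R')$. Hence $R \leadsto^* R'$. \qed
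\end{proof}

Lemma~\ref{lem:key} assumes flexibility. The next proof obtains flexibility from that lemma, by applying it in both directions strictly below the atom in question.

\begin{lemma}\label{lem:flex}
Every atom is flexible.
\end{lemma}
\begin{proof}
An atom that is not founded is not an overlap, so it is flexible by Lemma~\ref{lem:safe}(1). For founded atoms $B$ we use induction along $\succ^+$. By the IH, all atoms called by $B$ are safe.

Let $B$ be an instance of a head $H$, and let $p : L \Rightarrow B$ with $L$ normal. Then $p \neq \Box$. By Lemma~\ref{lem:plan} there is a reduction $\ini{H} \leadsto R_1 \leadsto^* T$ with $\Inst(T) = \interp{p}_H$. In particular $(B,L) \in \Inst(T)$.

The state $R_1$ is safe for $B$ by Lemma~\ref{lem:safe}(3). So Lemma~\ref{lem:key} gives $R_1 \dS T$, which we write as $R_1 \to^\mu R_2 \dS T$. By (U) we have $\ini{H} \dS R_2$, and therefore $\ini{H} \dS T$. Since $H$ is not normal, this reduction has the form
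\[
\ini{H} \to_\kappa R_3 \dS T
\]
for a clause $\kappa$ that matches $H$. The state $R_3$ is also safe for $B$ by Lemma~\ref{lem:safe}(3), so Lemma~\ref{lem:key} gives $R_3 \leadsto^* T$. Take a plan $(q_1,\ldots,q_m)$ for $R_3$ whose set of types is $\Inst(T)$. By Lemma~\ref{lem:plan}(1), $\interp{\kappa\ q_1 \ldots q_m}_H = \Inst(T) = \interp{p}_H$. \qed
\end{proof}

\subsection{The Equivalence Theorem}

\begin{theorem}[Critical Pair Criterion]\label{thm:main}
Let $\Phi$ have founded overlaps. LP-Struct and LP-Unif are equivalent for $\Phi$ iff each of the finitely many critical pairs of $\Phi$ is closed. There is an algorithm that decides this for all programs with bounded overlaps.
\end{theorem}
\begin{proof}
A U-pair $(H,R)$ satisfies $\ini{H} \dU R$. An S-pair $(P(\ul{x}),R)$ satisfies $\ini{P(\ul{x})} \dS R$, because $P(\ul{x})$ is normal and $\ini{P(\ul{x})} \hookrightarrow \ini{H}$. So equivalence implies that all critical pairs are closed.

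Conversely, suppose they are closed. By Lemma~\ref{lem:flex}, every state is safe for every tuple. For a normal state $R' = \st{Q'}{L}$, Lemma~\ref{lem:key} now says that $R \dU R'$ iff $R \dS R'$.

For the algorithm, compute the critical pairs by Lemma~\ref{lem:finite}. In each pair $(X,\st{B}{N})$ the atom $B$ is an overlap, hence bounded. Lemma~\ref{lem:search} then lists all reductions from $\ini{X}$ that could close the pair. \qed
\end{proof}

The proof shows that, for founded overlaps, agreement on initial states of atomic queries already implies agreement on all states. With Proposition~\ref{prop:classes} we obtain the following.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item LP-Struct and LP-Unif are equivalent for every program without overlaps, productive or not.
\item Equivalence is decidable for productive programs without existential variables, and for recurrent programs.
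\end{enumerate}
\end{corollary}

The first part contains the equivalence theorem of~\cite{FK15,FK17}.

\begin{example}
The program of Example~\ref{ex:eq} is productive and has no existential variables. By Example~\ref{ex:pairs}, the two systems are equivalent for it. Now add
{\footnotesize
\[
\begin{array}{c}
\kappa_6 : \mathrm{Hash}(x) \Rightarrow \Eq(x) \qquad \kappa_7 : \mathrm{Hash}(x) \Rightarrow \mathrm{Hash}(\List(x))\\
\kappa_8 : \Eq(x), \mathrm{Loop}(x) \Rightarrow \mathrm{Loop}(x)
\end{array}
\]}%
The atom $\Eq(x)$ has two normal forms, so term-matching is not confluent. Because of $\kappa_8$, the program is not productive. Its overlaps are still bounded, and its one new critical pair is closed by $\to_{\kappa_6} \cdot \hookrightarrow_{\kappa_7} \cdot \to_{\kappa_7}$. So equivalence holds for a program that violates both conditions of~\cite{FK15}.
\end{example}

\subsection{Completeness under Extension}

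One may want to know only that no answer is lost. We say that LP-Struct is \emph{complete} for $\Phi$ if, whenever all atoms of an instance $\ul{B}$ of a query $\ul{A}$ are provable, there is a $Q$ such that $\ini{\ul{A}} \dS \st{Q}{\emptyset}$ and $\ul{B}$ is an instance of $Q$. By Lemma~\ref{lem:plan}(3), equivalence implies completeness.

\begin{example}\label{ex:open}
For the two facts $\Rightarrow P(x)$ and $\Rightarrow P(\cC)$, LP-Struct is complete. It is not equivalent to LP-Unif, since it omits the redundant answer $[\cC/x]$ to the query $P(x)$.

For the clauses $T(x) \Rightarrow P(x)$ and $W(\cC) \Rightarrow P(\cC)$, it is complete only because nothing is provable. It becomes incomplete when the fact $\Rightarrow W(\cC)$ is added.
\end{example}

Type class programs grow as instances are declared, so completeness of the first kind is the useful one. It has its own critical pair criterion.

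\begin{definition}
A program $\Psi$ is \emph{independent} of $\Phi$ if $\Psi$ has no overlaps and none of its heads has a common instance with a head of $\Phi$. A U-pair $(H,\st{B}{N})$ of $\Phi$ is \emph{covered} if there is a proof tree over $\Phi$ with root $B$, whose root clause matches $H$ and whose assumptions all occur in $N$.
\end{definition}

Every closed U-pair is covered, by Lemma~\ref{lem:sound}. The first program of Example~\ref{ex:open} shows that the converse fails.

\begin{theorem}[Completeness under Extension]\label{thm:open}
Let $\Phi$ have founded overlaps. The following are equivalent.
\begin{enumerate}
\item Every U-pair of $\Phi$ is covered.
\item LP-Struct is complete for $\Phi \cup \Psi$ whenever $\Psi$ is independent of $\Phi$ and $\Phi \cup \Psi$ has founded overlaps.
\item LP-Struct is complete for $\Phi \cup \Psi$ whenever $\Psi$ is a finite set of ground facts independent of $\Phi$.
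\end{enumerate}
These conditions are decidable for programs with bounded overlaps.
\end{theorem}

\subsection{Limits of the Criteria}

It is natural to ask whether productivity would do in place of foundedness, whether boundedness is needed for decidability, and whether the extensions in Theorem~\ref{thm:open} can be dropped. The next theorem answers all three questions. In each part the input is promised to belong to the stated class, and the hardness reduction produces only programs of that class.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item For productive programs, equivalence of LP-Struct and LP-Unif is $\Pi^0_2$-complete. So is completeness of LP-Struct.
\item For programs with founded overlaps, equivalence is $\Sigma^0_1$-complete, even if the programs are also productive.
\item For productive programs without existential variables, completeness of LP-Struct is $\Pi^0_1$-complete.
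\end{enumerate}
\end{theorem}

By part~1, no semi-decidable condition characterises equivalence for all productive programs. Closure of all critical pairs is semi-decidable for these programs, since term-matching terminates. Hence Theorem~\ref{thm:main} becomes false if foundedness is replaced by productivity.

\section{Conclusions and Future Work}\label{sec:concl}

The equivalence theorem of~\cite{FK15,FK17} excludes all overlaps. For programs with founded overlaps, we have shown that finitely many critical pairs determine exactly which overlaps are harmless. Among productive programs, existential variables mark a sharp boundary: equivalence is decidable without them and $\Pi^0_2$-complete with them. The view of Horn formulas as types is what makes the proof work without confluence, since it lets us exchange proof terms that have the same types.

Two limitations remain. Equivalent reductions may construct different proof terms, as in Example~\ref{ex:eq}, so coherence of type class dictionaries is a separate question. Also, equivalence preserves finite observations but not fairness. The program
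{\footnotesize
\[
P(y) \Rightarrow P(f(y)) \qquad T(y), W(\cC) \Rightarrow P(y) \qquad T(y) \Rightarrow T(f(y))
\]}%
satisfies the criterion of Theorem~\ref{thm:main}. Its first clause gives an infinite LP-Unif reduction from $P(x)$ that resolves every atom, whereas LP-Struct always retains $W(\cC)$. A criterion for preserving computations at infinity, in the sense of~\cite{Llo87,KL17}, would therefore need a further condition. We leave this open.

\begin{thebibliography}{99}
\bibitem{AF99} S.~Abdennadher and T.~Fr\"uhwirth. Operational equivalence of CHR programs and constraints. In \emph{CP}, 1999.
\bibitem{Bez93} M.~Bezem. Strong termination of logic programs. \emph{Journal of Logic Programming}, 15, 1993.
\bibitem{DM79} N.~Dershowitz and Z.~Manna. Proving termination with multiset orderings. \emph{Communications of the ACM}, 22(8), 1979.
\bibitem{FK15} P.~Fu and E.~Komendantskaya. A type-theoretic approach to resolution. In \emph{LOPSTR}, 2015. arXiv:1510.04661.
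\bibitem{FK17} P.~Fu and E.~Komendantskaya. Operational semantics of resolution and productivity in Horn clause logic. \emph{Formal Aspects of Computing}, 29, 2017. arXiv:1604.04114.
\bibitem{Han94} M.~Hanus. The integration of functions into logic programming: from theory to practice. \emph{Journal of Logic Programming}, 19/20, 1994.
\bibitem{JKK15} P.~Johann, E.~Komendantskaya, and V.~Komendantskiy. Structural resolution for logic programming. In \emph{Technical Communications of ICLP}, 2015. arXiv:1507.06010.
\bibitem{KB70} D.~E. Knuth and P.~B. Bendix. Simple word problems in universal algebras. In \emph{Computational Problems in Abstract Algebra}. Pergamon, 1970.
\bibitem{KJS15} E.~Komendantskaya, P.~Johann, and M.~Schmidt. Structural resolution: a framework for coinductive proof search and proof construction in Horn clause logic. arXiv:1511.07865.
\bibitem{KL17} E.~Komendantskaya and Y.~Li. Productive corecursion in logic programming. \emph{Theory and Practice of Logic Programming}, 17, 2017. arXiv:1707.01541.
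\bibitem{KS07} S.~A. Kurtz and J.~Simon. The undecidability of the generalized Collatz problem. In \emph{TAMC}, 2007.
\bibitem{Li17} Y.~Li. Structural resolution with co-inductive loop detection. arXiv:1703.08336, 2017.
\bibitem{Llo87} J.~W. Lloyd. \emph{Foundations of Logic Programming}. Springer, 2nd edition, 1987.
\bibitem{LS91} J.~W. Lloyd and J.~C. Shepherdson. Partial evaluation in logic programming. \emph{Journal of Logic Programming}, 11, 1991.
\bibitem{New42} M.~H.~A. Newman. On theories with a combinatorial definition of ``equivalence''. \emph{Annals of Mathematics}, 43, 1942.
\bibitem{Pos46} E.~L. Post. A variant of a recursively unsolvable problem. \emph{Bulletin of the AMS}, 52, 1946.
\bibitem{Sag88} Y.~Sagiv. Optimizing Datalog programs. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:open}}

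\begin{lemma}\label{lem:root}
Let every U-pair of $\Phi$ be covered, let $\Psi$ be independent of $\Phi$, and let $\Phi \cup \Psi$ have founded overlaps. In $\Phi \cup \Psi$, every provable instance $B$ of a head $H$ has a proof tree without assumptions whose root clause matches $H$.
\end{lemma}
\begin{proof}
Calls and provability refer to $\Phi \cup \Psi$. If $B$ is not founded, it is not an overlap, and any proof of $B$ will do. For founded $B$ we use induction along $\succ^+$.

Take a proof of $B$, and suppose its root clause $\kappa$ does not match $H$. By independence, both $H$ and $H_\kappa$ are heads of $\Phi$. Lemma~\ref{lem:plan}(1), for the plan $\kappa\ \Box \ldots \Box$, gives a step $\ini{H} \leadsto_\kappa R$ such that
\begin{description}
\item[($*$)] $R$ has an instance $(B,L)$ in which every $A' \in L$ is provable and $B \succ^+ A'$.
\end{description}

Suppose an atom $A$ in the goal of $R$ is an instance of a head $H'$ of $\Phi$. By the IH, the corresponding $A' \in L$ has a proof whose root clause $\kappa'$ matches $H'$. This clause matches $A$, and belongs to $\Phi$ by independence. Take the step $\to_{\kappa'}$ at $A$. By Lemma~\ref{lem:plan}(1) the new state satisfies ($*$), with $A'$ replaced by its children in that proof. The multiset $L$ decreases in the multiset extension of $\succ$, so this process stops.

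We reach a state $\st{B_0}{N}$ that is normal for $\Phi$, and a $\rho$ such that $\rho B_0 \equiv B$ and all atoms of $\rho N$ are provable. Only clauses of $\Phi$ were used, so $(H,\st{B_0}{N})$ is a U-pair of $\Phi$. Apply $\rho$ to a tree that covers it, and replace the assumptions by their proofs. \qed
\end{proof}

\noindent\textit{From 1 to 2.}
We work in $\Phi \cup \Psi$. We show that if $(R,\pi)$ has a typing of type $(Q',\emptyset)$, then an eager reduction leads from $R$ to a state with the instance $(Q',\emptyset)$. For initial states this is completeness. We use induction on the typing, ordered as in Lemma~\ref{lem:key}.

If the goal is empty, there is nothing to do. If it is non-empty and normal, remove any root by Lemma~\ref{lem:plan}(1). Otherwise some $A_i$ is an instance of a head $H$. If the root clause of $D_i$ does not match $A_i$, then the root of $D_i$ is an overlap, hence founded, and we first replace $D_i$ by the tree of Lemma~\ref{lem:root}. Now remove the root of the $i$-th tree, which is a term-matching step. In each case the new typing has the same type and is smaller than the original one, so the IH applies.

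\smallskip\noindent\textit{From 2 to 3.}
Independent facts add no calls and no overlaps.

\smallskip\noindent\textit{From 3 to 1.}
Let $(H,\st{B}{N})$ be a U-pair. Let $\delta$ replace the variables of $B$ and $N$ by distinct constants that occur nowhere in $\Phi$, $B$ or $N$. Turning these constants back into variables maps instances of clauses of $\Phi$ to instances of the same clauses. In particular $\delta N$ is normal. So the set $\Psi$ of facts $\Rightarrow \delta A$, for $A \in N$, is independent of $\Phi$.

By Lemma~\ref{lem:sound}, the instance $\delta B$ of $H$ is provable in $\Phi \cup \Psi$. Completeness gives $\ini{H} \dS \st{B'}{\emptyset}$ in that program, with $\delta B$ an instance of $B'$. The first step uses a clause that matches $H$, and this clause belongs to $\Phi$ by independence. By Lemma~\ref{lem:sound}, $\delta B$ has a proof with this root clause. Turn its nodes labelled by $\Psi$ into assumptions, and turn the new constants back into variables. The resulting tree covers the pair.

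\smallskip\noindent\textit{Decidability.}
With $\delta$ as above, the pair is covered iff some tree over $\Phi$ has root $\delta B$, a root clause that matches $H$, and all its assumptions in $\delta N$. By Lemma~\ref{lem:plan}, this holds iff some LP-Unif reduction from $\ini{\delta B}$ starts with such a clause and reaches a goal that has an instance with all atoms in $\delta N$. For a given goal, this last property is a finite matching problem. The ground atom $\delta B$ is an overlap, hence bounded, so Lemma~\ref{lem:search} lists all the reductions. \qed

\section{Proof of Theorem~\ref{thm:limits}}

We begin with the upper bounds. The relations $\dU$ and $\dS$ and provability are recursively enumerable, uniformly in the program. So equivalence and completeness are $\Pi^0_2$. For founded overlaps, Theorem~\ref{thm:main} and Lemma~\ref{lem:finite} express equivalence as a computable finite conjunction of $\Sigma^0_1$ statements. In part~3 all atoms are bounded. For a given query and a provable instance of it, Lemma~\ref{lem:search} decides whether LP-Struct finds a suitable answer. Incompleteness is therefore $\Sigma^0_1$.

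\subsection{Hardness in Part 1}

A counter machine has finitely many control states and finitely many counters over $\mathbb{N}$. In each control state it halts, or increments a counter, or branches on whether a counter is zero and decrements it if it is not. It is \emph{mortal} if it halts from every configuration. The next lemma is known~\cite{KS07}. We include the usual clocking argument, which is short because we do not limit the number of counters.

\begin{lemma}
Mortality of counter machines is $\Pi^0_2$-hard.
\end{lemma}
\begin{proof}
We reduce from the $\Pi^0_2$-complete problem of whether a machine $M_0$ halts on every input. The machine $M$ has extra counters $n,t,f$ and one more for copying, and works in rounds. A round clears all counters except $n$ and $t$, increments $t$, and copies $n$ to the input counter and $t$ to $f$. It then simulates $M_0$, decrementing $f$ before each instruction. If $M_0$ halts, so does $M$. If $f$ runs out, a new round starts.

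Every loop within a round decrements a counter that it does not increment. So from any configuration, $M$ halts or reaches the start of a round. From there it halts iff $M_0$ halts on the value of $n$. \qed
\end{proof}

Represent numbers by $0$ and $\mathrm{s}$, and write the instructions of a machine $M$ as transitions $\tau = (q,\ul{u},q',\ul{v})$. An increment of counter $j$ has $\ul{u} = \ul{x}$ and $\ul{v} = [\mathrm{s}(x_j)/x_j]\ul{x}$. A test gives two transitions. One has $\ul{u} = \ul{v} = [0/x_j]\ul{x}$, and the other has $\ul{u} = [\mathrm{s}(x_j)/x_j]\ul{x}$ and $\ul{v} = \ul{x}$. The program $\Phi_M$ has the following clauses, for each transition $\tau$ and each control state $q$:
\[
\begin{array}{ll}
\alpha_\tau : V_q(\ul{u},y) \Rightarrow P_q(\ul{u},y) \qquad & \varepsilon_q : \ \Rightarrow P_q(\ul{x},\cC)\\
\beta_\tau : P_{q'}(\ul{v},z) \Rightarrow V_q(\ul{u},\cC) & \eta_q : V_q(\ul{x},\cC) \Rightarrow P_q(\ul{x},\cC)
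\end{array}
\]
The variable $z$ is existential. Term-matching alternates between $P$-atoms and $V$-atoms. After a step with some $\beta_\tau$ the last argument is a variable, and at most one more step is possible. Each atom thus admits at most three steps, and $\Phi_M$ is productive.

\begin{lemma}
If $M$ is not mortal, then LP-Struct is not complete for $\Phi_M$.
\end{lemma}
\begin{proof}
Let the run from $(q,\ul{n})$ be infinite. The query $P_q(\ul{n},y)$ has the provable instance $P_q(\ul{n},\cC)$. Consider a goal $\{P_r(\ul{m},z)\}$, where $(r,\ul{m})$ lies on the run and $z$ is a variable. LP-Struct must take the steps $\to_{\alpha_\tau} \cdot \hookrightarrow_{\beta_\tau} \cdot \to_{\beta_\tau}$ for the one applicable transition $\tau$. They lead to a goal of the same form. So the empty goal is never reached. \qed
\end{proof}

\begin{lemma}
If $M$ is mortal, then LP-Struct and LP-Unif are equivalent for $\Phi_M$.
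\end{lemma}
\begin{proof}
For any term $t$, let $\nu(t)$ be the number of its leading symbols $\mathrm{s}$. For every transition and every $\sigma$, the machine moves from $(q,\nu(\sigma\ul{u}))$ to $(q',\nu(\sigma\ul{v}))$. So every second call in a chain performs a machine step, while the other calls keep the configuration. By mortality all atoms are founded, and Theorem~\ref{thm:main} applies.

A head is a proper instance of another head only if its predicate is $P_q$ for an increment state $q$. Then $P_q(\ul{x},y)$ is a head and is not normal. So there are no S-pairs.

For a transition $\tau = (q,\ul{u},q',\ul{v})$, put $B = P_q(\ul{u},\cC)$ and $T = \st{B}{\{V_q(\ul{u},\cC)\}}$. The left sides of the two transitions of a test do not unify, so U-pairs arise in just three ways.
\begin{itemize}
\item \textit{Head $H = P_q(\ul{u},y)$ and clause $\eta_q$.} The first step leads to $T$. We also have $\ini{H} \to_{\alpha_\tau} \cdot \hookrightarrow_{\beta_\tau} T$, and the state in between is normal. So $\ini{H} \dS R$ whenever $T \to^\mu R$.

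\item \textit{Head $H = P_q(\ul{x},\cC)$ and clause $\alpha_\tau$, where $q$ is a test.} The first step again leads to $T$. The atom $V_q(\ul{x},\cC)$ is normal because $q$ is a test. So $\ini{H} \to_{\eta_q} \cdot \hookrightarrow_{\beta_\tau} T$ closes these pairs in the same way.

\item \textit{Head $H = P_q(\ul{u},y)$ and clause $\varepsilon_q$.} We must show $\ini{H} \dS \st{B}{\emptyset}$. Go to $T$ as in the first case, and apply $\beta_\tau$. This gives a state $\st{B}{\{P_r(\ul{t},z)\}}$ in which the variable $z$ occurs in neither $B$ nor $\ul{t}$.

If $\ul{t}$ is an instance of the left side of a transition $\tau'$ from $r$, LP-Struct can take $\to_{\alpha_{\tau'}} \cdot \hookrightarrow_{\beta_{\tau'}} \cdot \to_{\beta_{\tau'}}$. These steps bind no variable of the state except $z$. They lead to a state of the same form, and perform a machine step from $(r,\nu(\ul{t}))$. By mortality we reach a state to which no transition applies in this way. That state is normal, and $\hookrightarrow_{\varepsilon_r} \cdot \to_{\varepsilon_r}$ leads from it to $\st{B}{\emptyset}$.
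\end{itemize}
Hence all critical pairs are closed. \qed
\end{proof}

Equivalence implies completeness, so each of them holds for $\Phi_M$ iff $M$ is mortal.

\subsection{Hardness in Parts 2 and 3}

Post's correspondence problem asks, for pairs of words $(u_1,v_1),\ldots,(u_k,v_k)$, whether $u_{i_1} \cdots u_{i_n} = v_{i_1} \cdots v_{i_n}$ for some non-empty sequence of indices. It is $\Sigma^0_1$-complete~\cite{Pos46}. Read letters as unary function symbols, and let $\Phi_0$ consist of
\[
\Rightarrow K(\cE,y,y) \qquad\quad K(x,u_i(y),v_i(z)) \Rightarrow K(f_i(x),y,z) \quad (1 \le i \le k).
\]
This program has no overlaps, so Corollary~\ref{cor:main}(1) applies to it. Each call shortens the first argument. Write $K_i(t)$ for $K(t,u_i(\cE),v_i(\cE))$. The instance is solvable iff $K_i(t)$ is provable for some $i$ and $t$.

\smallskip\noindent\textit{Part 2.} Add to $\Phi_0$ the clauses
\[
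K_i(z), T(x) \Rightarrow P(x) \quad (1 \le i \le k) \qquad\quad \Rightarrow T(\cE) \qquad\quad \Rightarrow P(\cE).
\]
Every atom is founded, so the program is productive and has founded overlaps. Its only critical pair is $(P(x),\st{P(\cE)}{\emptyset})$. If this pair is closed, Lemma~\ref{lem:sound} gives a proof of $P(\cE)$ whose root clause matches $P(x)$. It contains a proof of some $K_i(t)$.

Conversely, let $K_i(t)$ be provable, and put $R = \st{P(x)}{\{K_i(z),T(x)\}}$. Then $\ini{P(x)} \to R \dU \st{P(\cE)}{\emptyset}$. Reductions from $R$ involve only the clauses for $K$ and $T$, which have no overlaps. So $R \dS \st{P(\cE)}{\emptyset}$, and the pair is closed. By Theorem~\ref{thm:main}, equivalence holds iff the instance is solvable.

\smallskip\noindent\textit{Part 3.} Add to $\Phi_0$ instead the clauses
\[
T(x) \Rightarrow P(x) \qquad\quad K_i(x) \Rightarrow P(f_i(x)) \quad (1 \le i \le k),
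\]
with no clause for $T$. This program is productive and has no existential variables. If the instance is solvable, $P(x)$ has a provable instance. LP-Struct must rewrite $P(x)$ to $T(x)$, where it is stuck, so it is incomplete.

If the instance is not solvable, only $K$-atoms are provable. The reductions from a query of $K$-atoms are those of $\Phi_0$, for which LP-Struct is complete. So completeness holds iff the instance is not solvable. \qed

\end{document}
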